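# A short proof of the limit theorems for the empirical spread rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clark, Horváth and Lewis (2001) estimated the spread rate of a population by means of the empirical moment generating function. We give a short proof of their consistency theorem and of their normal and stable limit theorems. If the minimum defining the rate is attained inside the domain of the moment generating function, then the error in the estimated rate is a centered sample mean plus a quadratic remainder. Under the original moment or domain of attraction conditions, the limit laws follow from those for sums. The same argument covers the bootstrap under the original moment condition, provided the limiting variance is positive.

*MSC:* primary 62G05; secondary 62G20

*Keywords:* Moment generating function; Convexity; Normal distribution; Stable distribution; Bootstrap

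## 1. Introduction and results

The speed of a biological invasion depends on how fast the population grows and on how far offspring travel. Let $R_0>1$ be the growth factor at low density, and let the displacement $X$ in one generation have distribution function $F$. Put
$$M(t)=Ee^{tX},\qquad t_0=\sup\{t\ge 0: M(t)<\infty\},$$
and suppose that $t_0>0$. For a large class of integrodifference models, Weinberger (1982) identified the spread rate as
$$c_0=\inf_{0<t<t_0}Z(t),\qquad Z(t)=\frac1t\log(R_0M(t)).$$
Our standing assumption is that
$$Z'(\tau)=0\quad\text{for some }0<\tau<t_0. \tag{1.1}$$

Given independent copies $X_1,\dots,X_n$ of $X$, define
$$M_n(t)=\frac1n\sum_{1\le i\le n}e^{tX_i},\qquad Z_n(t)=\frac1t\log(R_0M_n(t)),\qquad t>0.$$
Clark et al. (2001) estimate $\tau$ by the critical point $\hat\tau_n$ of $Z_n$, and $c_0$ by $\hat c_n=Z_n(\hat\tau_n)$. We shall see that $Z_n$ has at most one critical point. If it has none, we set $\hat\tau_n=1$. For the calculation of invasion rates from data, see also Lewis et al. (2006).

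The main result of Clark et al. (2001) is that these estimators are asymptotically normal or stable. Their proof begins with uniform strong laws for $M_n$, $M_n'$ and $M_n''$, taken from Csörgő and Teugels (1990). It then excludes critical points near the origin, proves consistency by a further localization and subsequence argument, and finally linearizes. General methods for minimization problems offer two other routes. That of Shapiro (1991), reviewed by Blanchet and Shapiro (2023), requires a compact parameter set, a functional limit theorem and the functional delta method. That of Hjort and Pollard (1993) requires a local quadratic expansion of a convex criterion, a uniform convergence lemma and a lemma on the distance between minimizers.

We replace these steps by one short deterministic lemma, which locates $\hat\tau_n$ between a slightly shortened and a slightly lengthened Newton step from $\tau$. This gives existence, consistency and linearization at once. Its only probabilistic input is the ordinary strong law at three values of $t$. No rate of convergence enters, so the normal and stable cases need no separate analysis of the estimators.

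The ingredients are classical. The function $t^2Z'(t)$ is increasing, which explains the uniqueness of the critical point established by Weinberger (1982). Equivalently, $Z$ is convex in $1/t$. Ahmadi-Javid and Fallah-Tafti (2017) use this fact for $Z_n$ in computing the entropic value-at-risk, which is the same functional as $c_0$. Locating the root of a monotone estimating equation by its signs is the device of Huber (1964). Obtaining consistency and the limit law from one convexity argument is the theme of Hjort and Pollard (1993). Our chord bound is a standard step in the study of convergent convex functions (cf. Rockafellar, 1970, Section 10).

To state the results, let
$$U=\frac{R_0}{\tau}e^{\tau(X-c_0)},\qquad V=\Big(X-c_0-\frac1\tau\Big)U. \tag{1.2}$$
Define $U_i$ and $V_i$ from $X_i$ in the same way, and put
$$A_n=\frac1n\sum_{1\le i\le n}(U_i-EU),\qquad B_n=\frac1n\sum_{1\le i\le n}(V_i-EV),\qquad \Delta_n=A_n^2+B_n^2.$$

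**Theorem 1.1.** *If* (1.1) *holds, then $c_0=Z(\tau)$ and $Z''(\tau)>0$. With probability one, $Z_n$ has exactly one critical point for all large $n$,*
$$\hat\tau_n-\tau=-(1+o(1))\frac{B_n}{Z''(\tau)}+O(\Delta_n) \tag{1.3}$$
*and*
$$\hat c_n-c_0=A_n+O(\Delta_n). \tag{1.4}$$
*In particular, $\hat\tau_n\to\tau$ and $\hat c_n\to c_0$ a.s.*

Thus the conditions $c_0=Z(\tau)$ and $Z''(\tau)\ne0$ of Clark et al. (2001) hold automatically. The next two theorems give their limit laws.

**Theorem 1.2.** *If* (1.1) *holds and $EX^2e^{2\tau X}<\infty$, as is the case when $\tau<t_0/2$, then*
$$n^{1/2}(\hat\tau_n-\tau)\xrightarrow{\mathscr D}N(0,\sigma^2)\quad\text{and}\quad n^{1/2}(\hat c_n-c_0)\xrightarrow{\mathscr D}N(0,v^2),$$
*where $\sigma^2=\operatorname{Var}V/(Z''(\tau))^2$ and $v^2=\operatorname{Var}U$.*

These are the variances in Clark et al. (2001). Indeed, (1.1) and $c_0=Z(\tau)$ say that
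$$R_0M(\tau)=e^{\tau c_0},\qquad M'(\tau)=c_0M(\tau). \tag{1.5}$$
Hence $U=c_1e^{\tau X}$ and $V=(c_1X+c_2)e^{\tau X}$, where
$$c_1=\frac1{\tau M(\tau)},\qquad c_2=-\frac1{\tau^2M(\tau)}-\frac{M'(\tau)}{\tau M^2(\tau)}.$$
Expanding $\operatorname{Var}V$ gives their formula for $\sigma^2$. Also $v^2=c_1^2(M(2\tau)-M^2(\tau))$, and every further term in their formula for $v^2$ contains the factor $Z'(\tau)=0$.

Let $\xi_\alpha$ be a nondegenerate stable variable with index $1<\alpha<2$. A variable $Y$ belongs to its domain of attraction if, for independent copies $Y_i$ and some positive slowly varying $\ell$,
$$\frac{1}{n^{1/\alpha}\ell(n)}\sum_{1\le i\le n}(Y_i-EY)\xrightarrow{\mathscr D}\xi_\alpha .$$

**Theorem 1.3.** *If* (1.1) *holds and $Xe^{\tau X}$ belongs to the domain of attraction of $\xi_\alpha$, $1<\alpha<2$, then there are positive slowly varying functions $L_1$ and $L_2$ such that*
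$$n^{1-1/\alpha}L_1(n)(\tau-\hat\tau_n)\xrightarrow{\mathscr D}\xi_\alpha \tag{1.6}$$
*and*
$$n^{1-1/\alpha}L_2(n)(\hat c_n-c_0)\xrightarrow{\mathscr D}\xi_\alpha. \tag{1.7}$$

The inequality $\tau<t_0$ is no extra restriction here, since the attraction condition gives $M(p\tau)<\infty$ for $1<p<\alpha$. Clark et al. (2001) write $\hat\tau_n-\tau$ in (1.6). As $\xi_\alpha$ is totally skewed, their norming function must be read as $-L_1$.

The quadratic remainder in (1.4) also closes a gap in the original proof of (1.7). The remainder there is only shown to be $o_P(1)|Z_n'(\tau)|$. This does not suffice in the stable case, where $Z_n'(\tau)$ is of larger order than the main term $A_n$.

## 2. Bootstrap

Let $X_1^*,\dots,X_m^*$ be drawn independently from the empirical distribution $F_n$ of $\boldsymbol X_n=(X_1,\dots,X_n)$. Denote by $M_{m,n}$, $\hat\tau_{m,n}$ and $\hat c_{m,n}$ the versions of $M_n$, $\hat\tau_n$ and $\hat c_n$ computed from this resample.

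**Theorem 2.1.** *If* (1.1) *holds and $\tau<t_0/2$, then, as $\min(m,n)\to\infty$,*
$$\sup_x\big|P\{m^{1/2}(\hat c_{m,n}-\hat c_n)\le x\mid\boldsymbol X_n\}-P\{n^{1/2}(\hat c_n-c_0)\le x\}\big|\to0\quad a.s. \tag{2.1}$$
*If in addition $\sigma^2>0$, then*
$$\sup_x\big|P\{m^{1/2}(\hat\tau_{m,n}-\hat\tau_n)\le x\mid\boldsymbol X_n\}-P\{n^{1/2}(\hat\tau_n-\tau)\le x\}\big|\to0\quad a.s. \tag{2.2}$$

Clark et al. (2001) state this result without the condition $\sigma^2>0$ and outline a proof. As a function of $X$, the variable $V$ strictly decreases up to $c_0$ and strictly increases afterwards. So the condition can fail only for two-point distributions. An example at the end of Section 3 shows that it cannot be dropped.

## 3. Proofs

If $t$ stays in a compact subset of $(0,b)$ and $k\ge 0$ is fixed, then $|x|^ke^{tx}\le C(1+e^{bx})$ for all $x$. Hence $M^{(k)}(t)=EX^ke^{tX}$ on $(0,t_0)$, and these expectations are finite. Put
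$$H(t)=t^2Z'(t)=\frac{tM'(t)}{M(t)}-\log(R_0M(t))$$
and $N=MM''-(M')^2$. Then
$$H'(t)=\frac{tN(t)}{M^2(t)},\qquad N(t)=\frac12\iint(x-y)^2e^{t(x+y)}\,dF(x)\,dF(y). \tag{3.1}$$
Thus $N$, like $M$, is convex, and $H'>0$ unless $F$ is a point mass. For a point mass, $H\equiv-\log R_0$ has no zero. These facts hold for empirical distributions as well.

Under (1.1), therefore, $H$ changes sign only at $\tau$, from negative to positive. This gives $c_0=Z(\tau)$ and
$$\lambda:=H'(\tau)=\tau^2Z''(\tau)>0.$$

In the following lemma, $M_n$, $Z_n$, $H_n$ and $N_n$ are formed from any nonrandom sequence of distributions with finite support. Theorems 1.1–1.3 need only the case $s_n=\tau$.

**Lemma 3.1.** *Assume* (1.1). *Let $0<a<\tau<b<t_0$ and $s_n\to\tau$, and suppose that*
$$M_n^{(k)}(t)\to M^{(k)}(t)\quad\text{for }k=0,1,2\text{ and }t=a,\tau,b. \tag{3.2}$$
*Then for large $n$ the function $Z_n$ has exactly one critical point $\tau_n$, and*
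$$\tau_n-s_n=-(1+o(1))\frac{Z_n'(s_n)}{Z''(\tau)},\qquad Z_n(\tau_n)=Z_n(s_n)+O\big(Z_n'(s_n)^2\big). \tag{3.3}$$

**Proof.** Let $f_n$ be $M_n$ or $N_n$. By convexity, the slope of the chord of $f_n$ from $\tau$ to $t\in[a,b]$ lies between the slopes for $t=a$ and $t=b$, which converge. So $|f_n(t)-f_n(\tau)|\le C|t-\tau|$ on $[a,b]$, and (3.1) yields
$$H_n'(\theta_n)\to\lambda\quad\text{whenever }\theta_n\to\tau. \tag{3.4}$$
In particular, for large $n$ the $n$th distribution is not a point mass, so $H_n$ is strictly increasing on $(0,\infty)$. Also $h_n:=H_n(s_n)=H_n(\tau)+O(|s_n-\tau|)\to0$.

For fixed $u$, the mean value theorem and (3.4) give
$$H_n(s_n-uh_n/\lambda)=h_n(1-u+o(1)).$$
Let $\varepsilon>0$. For large $n$, the values at $u=1-\varepsilon$ and $u=1+\varepsilon$ have opposite signs or are both zero. Hence $H_n$ has its unique zero $\tau_n$ between the points $s_n-(1\pm\varepsilon)h_n/\lambda$. Since $\varepsilon$ is arbitrary, $\tau_n-s_n=-(1+o(1))h_n/\lambda$, which is the first part of (3.3).

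Between $s_n$ and $\tau_n$, monotonicity gives $|Z_n'(t)|=|H_n(t)|/t^2\le|h_n|/a^2$. This interval has length $O(|h_n|)$, and the second part follows. □

**Proof of Theorem 1.1.** The assertions about $Z$ were proved above. By (1.5), $EU=1/\tau$ and $E(X-c_0)U=0$. So the sample means of $U$ and of $(X-c_0)U=V+U/\tau$ are $1/\tau+A_n$ and $B_n+A_n/\tau$. Their ratio is $M_n'(\tau)/M_n(\tau)-c_0$. Since $tZ_n'=M_n'/M_n-Z_n$, we obtain, as $\Delta_n\to0$,
$$Z_n(\tau)-c_0=\frac1\tau\log(1+\tau A_n)=A_n+O(\Delta_n) \tag{3.5}$$
and
$$\tau Z_n'(\tau)=\frac{A_n+\tau B_n}{1+\tau A_n}-\frac1\tau\log(1+\tau A_n)=\tau B_n+O(\Delta_n). \tag{3.6}$$
Fix $0<a<\tau<b<t_0$. By the strong law, (3.2) holds and $\Delta_n\to0$ with probability one. Substituting (3.5) and (3.6) into (3.3) with $s_n=\tau$ gives (1.3) and (1.4). □

**Proof of Theorem 1.2.** The variables $U$ and $V$ have finite variances. By the central limit theorem, $n^{1/2}A_n$ and $n^{1/2}B_n$ converge in distribution to $N(0,\operatorname{Var}U)$ and $N(0,\operatorname{Var}V)$. Hence $\Delta_n=O_P(1/n)$, and the result follows from (1.3) and (1.4). □

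For Theorem 1.3 we use the classical criterion for sums (Feller, 1971, Section XVII.5). Let $1<\alpha<2$, and let $Y$ be bounded below. Then $Y$ belongs to the domain of attraction of a stable variable with index $\alpha$ if and only if $P\{Y>y\}$ is regularly varying with index $-\alpha$. In that case the limit is a positive multiple of the standard stable variable with index $\alpha$, mean zero and skewness parameter one. Since a positive factor can be absorbed into $\ell$, all such $Y$ are attracted to the same $\xi_\alpha$.

**Proof of Theorem 1.3.** The variables $Y=Xe^{\tau X}$, $U$ and $V$ are bounded below, and they are bounded on each event $\{X\le x\}$. By the criterion, $T(y)=P\{Y>y\}$ is regularly varying with index $-\alpha$.

Since $V/Y\to c_1$ as $X\to\infty$, for $0<\varepsilon<1$ and large $y$ we have
$$T((1+\varepsilon)y)\le P\{V>c_1y\}\le T((1-\varepsilon)y).$$
Thus $P\{V>c_1y\}\sim T(y)$. For $U$ we use the change of variable of Clark et al. (2001):
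$$P\{U>c_1y\}=T(\tau^{-1}y\log y),\qquad y>1.$$
The right side is a composition of regularly varying functions with indices $-\alpha$ and $1$, so it has index $-\alpha$ (Bingham et al., 1987, Proposition 1.5.7).

The criterion now applies to $V$ and $U$. With $\gamma=1-1/\alpha>0$, there are positive slowly varying $\ell_1$ and $\ell_2$ such that
$$n^\gamma B_n/\ell_1(n)\xrightarrow{\mathscr D}\xi_\alpha,\qquad n^\gamma A_n/\ell_2(n)\xrightarrow{\mathscr D}\xi_\alpha .$$
Consequently $\Delta_n=o_P(n^{-3\gamma/2})$, which is negligible under either norming. So (1.3) and (1.4) give the result with $L_1=Z''(\tau)/\ell_1$ and $L_2=1/\ell_2$. □

**Proof of Theorem 2.1.** Choose $p>2$ and $0<a<\tau<b$ with $pb<t_0$. Almost every data sequence satisfies the conclusions of Theorem 1.1, has $F_n\to F$ weakly, and has $M_n^{(k)}(t)\to M^{(k)}(t)$ for $k\le4$ and $t\in\{a,\tau,b,2a,2\tau,2b,pb\}$. Fix such data and a sequence of pairs $(m,n)$ with $\min(m,n)\to\infty$. Only the resamples are now random, and we place them on one probability space.

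Define $U^*$ and $V^*$ by (1.2) with $(X_1^*,\hat\tau_n,\hat c_n)$ in place of $(X,\tau,c_0)$. Let $A^*$ and $B^*$ be the corresponding resample means, centered at their conditional expectations. By continuity, $(U^*,V^*)$ converges in distribution to $(U,V)$. For large $n$ we have $|U^*|+|V^*|\le C(1+e^{bX_1^*})$, so the $p$th absolute moments are bounded and the variances converge. Lyapunov's theorem, or Chebyshev's inequality if the limiting variance is zero, gives
$$m^{1/2}A^*\xrightarrow{\mathscr D}N(0,\operatorname{Var}U),\qquad m^{1/2}B^*\xrightarrow{\mathscr D}N(0,\operatorname{Var}V). \tag{3.7}$$

We claim that
$$m^{1/2}(\hat c_{m,n}-\hat c_n)\xrightarrow{\mathscr D}N(0,v^2),\qquad m^{1/2}(\hat\tau_{m,n}-\hat\tau_n)\xrightarrow{\mathscr D}N(0,\sigma^2). \tag{3.8}$$
The variable $M_{m,n}^{(k)}(t)$ has mean $M_n^{(k)}(t)$ and variance at most $M_n^{(2k)}(2t)/m$. Hence $M_{m,n}$ satisfies (3.2) in probability. It suffices to prove (3.8) along a further subsequence of any given subsequence, so we may assume that (3.2) holds almost surely. Apply Lemma 3.1 to the resamples with $s_n=\hat\tau_n$. Relations (3.5) and (3.6) remain valid for the resample with $(F_n,\hat\tau_n,\hat c_n)$ in place of $(F,\tau,c_0)$. Together with (3.7), they turn (3.3) into (3.8).

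Finally, $v^2>0$ because $F$ is not a point mass. Convergence of distribution functions to a continuous distribution function is uniform. Thus (3.8) and Theorem 1.2 imply (2.1), and also (2.2) when $\sigma^2>0$. □

**Example.** We show that (2.2) can fail without the condition $\sigma^2>0$. Let $P\{X=1\}=q=1-P\{X=0\}$ with $0<q<1/R_0$. Then $t_0=\infty$, and $H$ increases from $-\log R_0$ to $-\log(qR_0)>0$. Its zero $\tau(q)$ is analytic in $q$ by the implicit function theorem. For each fixed $t$, $H(t)$ is continuous in $q$ and negative at $q=0$ and $q=1/R_0$. So $\tau(q)\to\infty$ at both ends of the interval.

Choose $q$ to minimize $\tau(q)$, and take $m=n$. Let $\hat q$ and $q^*$ be the proportions of ones in the sample and the resample. Since $\hat\tau_n=\tau(\hat q)$ whenever $0<\hat q<1/R_0$, we have $P\{\hat\tau_n<\tau\}\to0$.

On the other hand, the nonconstant analytic function $\tau(\cdot)$ is strictly increasing immediately to the right of $q$. The probability of the event $1\le n^{1/2}(\hat q-q)\le2$ has a positive limit. On this event, for large $n$,
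$$P\{\hat\tau_{n,n}<\hat\tau_n\mid\boldsymbol X_n\}\ge P\{-1<n^{1/2}(q^*-\hat q)<0\mid\boldsymbol X_n\}.$$
The right side stays bounded away from zero by the central limit theorem. Letting $x\uparrow0$ shows that the supremum in (2.2) does not tend to zero, even in probability.
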